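# Convergence of Generative Deep ReLU Networks Trained with Wasserstein Loss: Minimax Rates from a One-Dimensional Latent Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep ReLU generators trained by gradient descent on the exact 2-Wasserstein distance between a batch of generated points and a batch of data. For linear generators, a narrow latent space forces an error that no training can remove. We show that training overcomes this barrier for wide ReLU networks. With a one-dimensional latent variable and batches of increasing size, gradient descent learns every distribution on $\mathbb R^n$ with a finite second moment. Given $S$ samples from a target with a finite fifth moment, it attains the minimax rate, which is $S^{-1/n}$ for $n>4$, with polynomial width and polynomially many steps. The guarantee concerns the distribution generated from fresh latent inputs, and it requires no regularization, injected noise or initialization near the target. For an arbitrary latent dimension, we prove polynomial rates for a variant that updates the transport plan once per batch.

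## 1 Introduction

We ask whether gradient descent on a Wasserstein loss makes a nonlinear generator learn its target distribution, and how quickly. Bréchet, Papagiannouli, An and Montúfar (2023) approached this question through deep linear generators and Gaussian targets, for which the loss is the Bures–Wasserstein distance. They proved convergence under a deficiency margin condition, which places the initial generator near the target and excludes bottlenecks. They also showed that the best generator of rank $k$ is given by principal component analysis. Its squared error is the sum of the discarded eigenvalues.

Generators used in practice are nonlinear, and their latent dimension is much smaller than the data dimension. Such a generator can approximate a full-dimensional target only by folding its latent space into a space-filling shape. Networks that do this have been constructed by hand. We show that gradient descent finds them.

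Overparametrization alone does not explain this. The loss is non-convex even in function space, and the tangent kernel has no spectral gap on a continuous latent space. On a batch of $M$ latent points it is easy to reach zero loss, but there are $M!$ ways to assign the data to those points. A randomly chosen assignment gives a generator whose error does not tend to zero.

Our argument compares two constants. Take a one-dimensional latent variable and a grid of $M$ points. Removing a transport error $a$ moves the weights by at most about $2Ma/\beta$, however often the optimal assignment changes. Here $\beta$ depends on the architecture. Conversely, a generator whose weights have moved by $R$ differs from its restriction to the grid by at most about $\beta R/(\pi M)$. The constant $\beta$ cancels, and the remaining factor is $2/\pi<1$. Fitting a batch therefore creates less error between the grid points than it removes on them. Repeating this on finer grids gives a contraction.

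### 1.1 Contributions

- We identify the critical points of the batch loss at infinite width. All are global minimizers, but on average they stay a constant distance from the target (Proposition 4.1).
- For a one-dimensional latent variable, we bound the error of gradient descent on a finite network by the errors of the data batches (Theorem 5.3). The constants in the error bound do not depend on the data dimension.
- We deduce that gradient descent attains the minimax rate in polynomial time in every data dimension, up to a logarithm in dimension four (Corollary 5.4).
- For every latent dimension, we prove a geometric error bound when the assignment is updated once per batch (Theorem 5.7).

### 1.2 Related works

**Optimization of Wasserstein generators.** Feizi et al. (2020) and Bréchet et al. (2023) treat linear generators, and Lei et al. (2020) treat one-layer generators with realizable targets. For general networks, Sanjabi et al. (2018) prove convergence to stationary points. No et al. (2021) exclude spurious stationary points for infinitely wide generators facing a random-feature discriminator. Mérigot et al. (2021) analyze free point clouds and raise the question of parametrized generators.

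The work closest to Theorem 5.7 is that of Chen et al. (2019), who alternate optimal transport and regression. Their linear convergence result assumes that each regression reduces the population cost by a fixed factor. We prove a contraction for an explicit gradient method on finite batches.

**Approximation and estimation.** Bailey and Telgarsky (2018) and Perekrestenko et al. (2020) construct space-filling ReLU generators. Huang et al. (2022) prove statistical rates for minimizers of adversarial objectives. Stéphanovitch et al. (2024) relate optimal generators with a univariate latent variable to short paths through the data. These works do not analyze training.

A recent preprint (arXiv:2612.19301) obtains the rate $S^{-1/n}$ for flow matching trained by gradient descent. There the objective is a regression loss and sampling integrates a differential equation. We know of no earlier polynomial convergence rate for a nonlinear generator trained with a Wasserstein loss on general targets.

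**Tools.** We work in the tangent kernel regime (Jacot et al., 2018; Chizat et al., 2019). The kernel spectrum below is the torus analogue of a result of Bietti and Bach (2021). Our perturbation estimate uses the sign-change counting of Allen-Zhu et al. (2019). Path length bounds for overparametrized least squares appear in Oymak and Soltanolkotabi (2019); we need one with a nearly sharp constant. Increasing the sample size during training is a known device in convex learning (Daneshmand et al., 2016). Deforming a closed curve toward data points goes back at least to Durbin and Willshaw (1987).

### 1.3 Notations

The latent space is $\mathbb T^m=(\mathbb R/\mathbb Z)^m$ with its uniform measure $\gamma$, and $e_k(z)=e^{2\pi i\langle k,z\rangle}$. We write $\mathcal W_2$ for the 2-Wasserstein distance and $G_\#\gamma$ for a push-forward.

Fix integers $A\ge2$ and $J\ge0$. The grid $\Gamma_j=(A^{-j}\mathbb Z/\mathbb Z)^m$ has $M_j=A^{jm}$ points and uniform measure $\gamma_j$. Put $\bar\gamma=\gamma+\sum_{j=0}^J\gamma_j$. The norms of $L^2(\gamma)$, $L^2(\gamma_j)$ and $L^2(\bar\gamma)$ are $\|\cdot\|$, $\|\cdot\|_j$ and $\|\cdot\|_{\bar\gamma}$. The restriction $P_j:L^2(\bar\gamma)\to L^2(\gamma_j)$ is a contraction.

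Unless stated otherwise, positive constants $c,C$ depend only on $m$ and the depth $N$.

## 2 ReLU networks and their tangent kernel

A latent point enters the network as the unit vector
$$x_0(z)=(2m)^{-1/2}\big(\cos2\pi z_1,\sin2\pi z_1,\dots,\cos2\pi z_m,\sin2\pi z_m,\sqrt m\big).$$
The network has depth $N\ge2$, hidden width $w$ and $n$ outputs:
$$h_l=W_lx_{l-1},\qquad x_l=\sqrt{2/w}\,\max(h_l,0),\qquad F_\theta(z)=h_N .$$
All weights $\theta=(W_1,\dots,W_N)$ are trained. The initial value $\theta_{\rm in}$ has independent standard Gaussian entries. The generator is the centered network $G_\theta=F_\theta-F_{\theta_{\rm in}}$, so training starts from a point mass.

Let $D_\theta(z)$ be the Jacobian in $\theta$ computed by backpropagation, with ReLU derivative $0$ at $0$. We regard $D_\theta$ as an operator from parameter space to $L^2(\bar\gamma;\mathbb R^n)$.

The limiting tangent kernel is $K(z-z')I_n$. It is defined through angles $\vartheta_l\in[0,\pi/2]$ by
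$$\cos\vartheta_1=K_1=\frac12+\frac1{2m}\sum_{b=1}^m\cos2\pi z_b,$$
$$\cos\vartheta_{l+1}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi},\qquad K_{l+1}=\Big(1-\frac{\vartheta_l}{\pi}\Big)K_l+\cos\vartheta_{l+1},\tag{1}$$
with $K=K_N$. In particular, $K(0)=N$.

**Lemma 2.1 (Spectrum).** *The Fourier coefficients $\lambda_k$ of $K$ are positive, and $|k|^{m+1}\lambda_k$ tends to a positive limit as $|k|\to\infty$.*

Let $\mathcal H$ be the reproducing kernel Hilbert space, with norm $\|H\|_{\mathcal H}^2=\sum_k|\hat H_k|^2/\lambda_k$. Let $\mathsf K$ be the integral operator of $K$ on $L^2(\bar\gamma)$.

The corresponding operator on $\Gamma_j$ is $\mathsf K_j=P_j\mathsf KP_j^*$. Its eigenvalues are
$$\Lambda_j(k)=\sum_{p\in\mathbb Z^m}\lambda_{k+A^jp}\le N .$$
Denote the smallest one by $\sigma_j^2$. Lemma 2.1 gives
$$\sigma_j^2\ge cM_j^{-1-1/m}.\tag{2}$$
The interpolant of minimal $\mathcal H$-norm of an array $f$ on $\Gamma_j$ is $I_jf=\mathsf KP_j^*\mathsf K_j^{-1}f$. Explicitly,
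$$I_je_k=\sum_{p\in\mathbb Z^m}\omega_{k+A^jp}\,e_{k+A^jp},\qquad \omega_k=\frac{\lambda_k}{\Lambda_j(k)} .\tag{3}$$

**Definition 2.2 (Regular initialization).** The initialization is *$(R,\epsilon)$-regular* if, in operator norm,
$$\|D_{\theta_{\rm in}}D_{\theta_{\rm in}}^*-\mathsf K\|\le\epsilon^2,\qquad \sup_{|\theta-\theta_{\rm in}|\le R}\|D_\theta-D_{\theta_{\rm in}}\|\le\epsilon .$$

**Lemma 2.3 (Wide networks).** *Let $R\ge1$ and $\epsilon,\delta\in(0,1)$.*

1. *If $w\ge\big(CnR(J+2)/(\epsilon\delta)\big)^C$, the initialization is $(R,\epsilon)$-regular with probability at least $1-\delta$.*
2. *If it is regular and $|\theta-\theta_{\rm in}|\le R'\le R$, there is $H\in\mathcal H$ with $\|H\|_{\mathcal H}\le R'$ and $\|G_\theta-H\|_{\bar\gamma}\le2\epsilon R'$.*

The proofs are in Appendix A.

## 3 Wasserstein generative ReLU networks

### 3.1 The batch loss

Let $\nu$ be the target distribution on $\mathbb R^n$. The $j$-th data batch $\nu_j$ is the uniform measure on $M_j$ points, with repetitions allowed. We assume only that $\nu,\nu_0,\dots,\nu_J$ have second moments at most $B^2$, where $B\ge1$. Put
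$$\Delta_j=\mathcal W_2(\nu_j,\nu)\le2B .$$

Let $\mathcal Y_j$ be the set of arrays $Y:\Gamma_j\to\mathbb R^n$ that assign the batch bijectively to the grid. The batch loss is $\frac12\ell_j^2$, where
$$\ell_j(\theta)=\mathcal W_2\big((G_\theta)_\#\gamma_j,\nu_j\big)=\min_{Y\in\mathcal Y_j}\|G_\theta-Y\|_j .$$
A gradient step selects any minimizing $Y$ and sets
$$\theta\leftarrow\theta-\frac{\eta}{M_j}\sum_{z\in\Gamma_j}D_\theta(z)^\top\big(G_\theta(z)-Y(z)\big).\tag{4}$$
Finding $Y$ is an assignment problem, which is solvable in polynomial time. It plays the role of an optimal critic.

### 3.2 Training in stages

Set $\theta_{-1}=\theta_{\rm in}$. For $j=0,\dots,J$, stage $j$ starts from $\theta_{j-1}$, takes $T_j$ steps and returns $\theta_j$. We consider two procedures.

- **Gradient descent.** Apply (4), recomputing the optimal assignment at every step.
- **Alternating gradient descent.** Compute an optimal assignment $Y_j$ at the start of the stage. Apply (4) with the fixed array $Y=(1-\rho)G_{\theta_{j-1}}+\rho Y_j$, where $\rho\in(0,1]$.

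The learned distribution is $\mu_j=(G_{\theta_j})_\#\gamma$. It is generated from the continuous latent distribution, not from the training grid.

## 4 Critical points

At infinite width the parameter is a function $H\in\mathcal H$. Call $H$ critical if the gradient $\mathsf KP_j^*(H-Y)$ vanishes for some optimal assignment $Y$. Write $\operatorname{sd}(\nu)$ for the square root of the trace of the covariance of $\nu$.

**Proposition 4.1 (Critical points of the batch loss).** *The critical points are exactly the functions that agree on $\Gamma_j$ with some $Y\in\mathcal Y_j$. Suppose that $m=1$ and $\Delta_j\to0$, and draw the bijection defining $Y$ uniformly at random. Then*
$$\liminf_{j\to\infty}\ \mathbb E\,\mathcal W_2\big((I_jY)_\#\gamma,\nu\big)\ge\big(1-\sqrt{2/3}\big)\operatorname{sd}(\nu).$$

The proof is in Appendix B. The effect is related to the inconsistency of Laplace kernel interpolation (Rakhlin and Zhai, 2019). Zero training loss and minimal norm for the chosen assignment therefore do not imply learning. We have to show that training selects a good assignment.

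## 5 Convergence analysis

Throughout this section, $\zeta=10^{-4}$ and $0<\eta\le\zeta/N$. The proofs are in Appendix C.

The residual in (4) has norm exactly $\ell_j(\theta)$. This is the batch counterpart of the identity $\|\nabla L\|^2=4L$ that Bréchet et al. (2023) use for full-rank linear generators. On a batch it also holds at collapsed generators, so no deficiency margin is needed.

**Lemma 5.1 (Descent and path length).** *Let the initialization be $(R,\epsilon)$-regular with $\epsilon\le\zeta\sigma_j$. Let $\mathcal Y$ be any nonempty finite set of arrays on $\Gamma_j$, and put $\ell(\theta)=\min_{Y\in\mathcal Y}\|G_\theta-Y\|_j$. Run (4) with minimizers from $\mathcal Y$, starting at a point $\theta^0$ such that $\ell(\theta^0)=a$ and $|\theta^0-\theta_{\rm in}|+2a/\sigma_j\le R$. Then*
$$\ell(\theta^t)\le(1-\eta\sigma_j^2/2)^t\,a,\qquad\sum_{t\ge0}|\theta^{t+1}-\theta^t|\le\frac{a}{(1-5\zeta)\sigma_j}.$$

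### 5.1 Convergence of gradient descent

Let $m=1$ and $A=9$. Define $\beta>0$ by $(2\pi k)^2\lambda_k\to\beta^2$.

**Lemma 5.2 (One-dimensional estimates).** *As $j\to\infty$, we have $\sigma_j=(1+o(1))\beta/(2M_j)$. Every $H\in\mathcal H$ satisfies $\|H'\|\le C\|H\|_{\mathcal H}$ and*
$$\mathcal W_2(H_\#\gamma,H_\#\gamma_j)\le\frac{\|H'\|}{M_j},\qquad\mathcal W_2(H_\#\gamma_{j+1},H_\#\gamma_j)\le\frac{\|H'\|}{2M_{j+1}\sin(\pi/18)}.\tag{5}$$
*There is $j_0$, depending only on $N$, such that for $j\ge j_0$,*
$$\|H'\|\le(1+\zeta)\beta\|H\|_{\mathcal H}+C\|H\|_j .\tag{6}$$

**Theorem 5.3 (Convergence of gradient descent).** *Let $m=1$, $A=9$ and $\alpha=0.127$. There is a constant $C$, depending only on the depth, with the following property. Let $\delta\in(0,1)$ and*
$$w\ge(CnBM_J/\delta)^C,\qquad T_j\ge CM_j^2/\eta .$$
*With probability at least $1-\delta$ over the initialization, gradient descent satisfies, for every $j\le J$,*
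$$\mathcal W_2(\mu_j,\nu)+\frac{|\theta_j-\theta_{\rm in}|}{M_j}\le C\Big(BM_j^{-\alpha}+\sum_{i=0}^j\Big(\frac{M_i}{M_j}\Big)^{\alpha}\mathcal W_2(\nu_i,\nu)\Big).\tag{7}$$
*This holds simultaneously for all targets and batches with second moments at most $B^2$, and for all choices among optimal assignments.*

The right side tends to zero whenever $\Delta_j\to0$. For independent samples this happens almost surely for every target with a finite second moment. There is no upper limit on the stage lengths.

Since $\alpha>1/8$, the bound also gives sharp statistical rates. Define
$$r_n(S)=\begin{cases}S^{-1/4},&n<4,\\ S^{-1/4}\sqrt{\log(1+S)},&n=4,\\ S^{-1/n},&n>4.\end{cases}$$

**Corollary 5.4 (Minimax rate).** *Let $\int|y|^5d\nu\le1$, and draw $S$ independent samples from $\nu$. Form the batches in either of two ways.*

1. *For $n\ge8$ and $S=9^J$, stage $j$ uses the first $9^j$ samples.*
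2. *For any $n$ and $S=3^J$, stage $j$ uses the first $3^j$ samples, each repeated $3^j$ times.*

*With a width polynomial in $n,S,1/\delta$, gradient descent achieves*
$$\mathcal W_2(\mu_J,\nu)\le C_n\delta^{-1}r_n(S)$$
*with probability at least $1-3\delta$, where $C_n$ depends only on $n$ and $N$. In total, $O(S^2/\eta)$ steps suffice in the first case and $O(S^4/\eta)$ in the second.*

No estimator has a worst-case rate better than $S^{-1/\max(n,4)}$, even for compactly supported targets (Singh and Póczos, 2018). After rescaling, the corollary covers every Gaussian target. Through (7), the method also inherits the faster convergence of empirical measures on sets of low dimension (Weed and Bach, 2019).

**Remark 5.5 (The learned curve has optimal complexity).** In the first case, the same argument gives $|\theta_J-\theta_{\rm in}|\le C_n\delta^{-1}S^{1-1/n}$. This order is necessary in $\mathcal H$ when $\nu$ has a bounded density.

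Indeed, suppose that $\mathcal W_2(H_\#\gamma,\nu)\le d$. The $2d$-neighborhood of the curve $H$ then has $\nu$-mass at least $3/4$, and its volume is at most $C_n(d^{n-1}\|H'\|+d^n)$. For small $d$, this forces $\|H\|_{\mathcal H}\ge c_\nu d^{1-n}$. For $d$ of order $S^{-1/n}$, the lower bound is of order $S^{1-1/n}$.

### 5.2 Convergence for every latent dimension

For $m\ge2$, the norm of $\mathcal H$ involves more than one derivative, and the two constants of the introduction no longer scale alike. We instead use the fact that a small multiple of the interpolated residual is a descent direction for the population loss.

Let $Z_j\sim\gamma_j$ and $Z=Z_j+A^{-j}(U+U')$, where $U,U'$ are uniform on $[-\frac12,\frac12]^m$ and all three variables are independent. Then $Z\sim\gamma$. Put
$$\operatorname{osc}_j(G)=\big(\mathbb E|G(Z)-G(Z_j)|^2\big)^{1/2}.$$

**Lemma 5.6 (Interpolation).** *There are $c_0\in(0,1]$ and $C$, independent of $A$, such that every array $f$ on $\Gamma_j$ satisfies*
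$$\|I_jf\|\le\|f\|_j,\qquad\mathbb E\langle f(Z_j),I_jf(Z)\rangle\ge c_0\|f\|_j^2,$$
$$\operatorname{osc}_{j'}(I_jf)\le CA^{-(j'-j)/2}\|f\|_j\qquad(j'\ge j).$$

**Theorem 5.7 (Convergence of alternating gradient descent).** *For every $m\ge1$ and $N\ge2$ there is $A_0$ with the following property. Let $A\ge A_0$, $0<\rho\le c_0$, $q=1-c_0\rho/8$ and $\delta\in(0,1)$. Suppose that*
$$w\ge(CnBM_J/\delta)^C,\qquad T_j\ge C(J+1)M_j^{1+1/m}/\eta,$$
*where $C$ depends only on $m,N,A,\rho$. With probability at least $1-\delta$, alternating gradient descent satisfies*
$$\mathcal W_2(\mu_j,\nu)\le q^jB+3\sum_{i=0}^jq^{j-i}\,\mathcal W_2(\nu_i,\nu)\qquad(j\le J),$$
*with the same uniformity as in Theorem 5.3.*

Write $q^j=M_j^{-\alpha'}$. The exponent $\alpha'>0$ does not depend on $n$. With independent samples and a finite fifth moment, the error therefore decays polynomially in the sample size. The rate is minimax once $n>\max(4,1/\alpha')$.

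## 6 Conclusion

Wide deep ReLU generators can be trained with the exact 2-Wasserstein loss to approximate any target with a finite second moment. With a one-dimensional latent variable, gradient descent on increasing batches finds a space-filling generator and attains the minimax rate. The error that a bottleneck imposes on linear generators is thus removed by a nonlinear network and a gradient method.

The results have three main limitations. The networks are in the tangent kernel regime, and our polynomial width bound has a large degree. The training latents lie on grids, and we do not treat independent random latent batches. Finally, for $m\ge2$ we hold the assignment fixed during each stage, and the exponent we obtain deteriorates with $m$. Extending Theorem 5.3 to these latent dimensions remains open.

## Appendix

Appendices A, B and C prove the results of Sections 2, 4 and 5, respectively.

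## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

The function $K$ is smooth away from $z=0$. By (1),
$$1-\cos\vartheta_{l+1}=\tfrac12\vartheta_l^2\,(1+O(\vartheta_l)),$$
and the factor in parentheses is analytic. Hence $\vartheta_{l+1}=\vartheta_l+O(\vartheta_l^2)$ extends analytically across $0$. It follows that $K$ is an analytic function of $\vartheta_1$ near $0$. Differentiating (1) shows that its derivative there is $-N(N-1)/(2\pi)<0$.

The function $\vartheta_1(z)^2$ is smooth near $0$ and equals $2\pi^2|z|^2/m+O(|z|^4)$. Separating even and odd powers of $\vartheta_1$ gives
$$K(z)=K_{\rm sm}(z)-b\,\chi(z)|z|+Q(z).$$
Here $K_{\rm sm}$ is smooth, $b>0$, and $\chi$ is a smooth cutoff equal to one near $0$. The derivatives of $Q$ of order $r$ are $O(|z|^{3-r})$.

Thus $Q$ has integrable weak derivatives up to order $m+2$, and $\hat Q_k=O(|k|^{-m-2})$. Away from the origin, the Fourier transform of $-|z|$ on $\mathbb R^m$ is a positive multiple of $|k|^{-m-1}$. Inserting the cutoff changes it by a rapidly decreasing term. This proves the asymptotics.

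For positivity, both $1-\vartheta/\pi$ and $(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ are power series in $\cos\vartheta$ with nonnegative summable coefficients. So $K$ is such a series in $K_1$. It has infinitely many nonzero terms, because $K$ is not smooth. Finally, $K_1$ is the characteristic function of one step of the lazy random walk on $\mathbb Z^m$. The $k$-th Fourier coefficient of $K_1^r$ is therefore nonnegative, and it is positive for $r\ge|k|_1$. ∎

### A.2 Proof of Lemma 2.3

**Part 1.** We show that for $w\ge R^2$, uniformly in $z,z'$,
$$\mathbb E\sup_{|\theta-\theta_{\rm in}|\le R}\|D_\theta(z)-D_{\theta_{\rm in}}(z)\|_F^2\le Cn(R^2/w)^{1/12},\tag{8}$$
$$\mathbb E\big\|D_{\theta_{\rm in}}(z)D_{\theta_{\rm in}}(z')^\top-K(z-z')I_n\big\|_F^2\le Cn^2w^{-2/5}.\tag{9}$$
Integrating against $\bar\gamma$, which has mass $J+2$, then bounds the expected squared Hilbert–Schmidt norms. Markov's inequality gives the claim.

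*Proof of (8).* Treat each output separately, so that $n=1$. Let $\Xi$ denote any polynomial in the initial norms $\|W_l\|_{\rm op}/\sqrt w$, with degree and coefficients depending only on $N$. Its moments are bounded uniformly in $w$.

The gradient with respect to $W_l$ is $g_lx_{l-1}^\top$, where
$$g_N=1,\qquad v_l=\sqrt{2/w}\,W_{l+1}^\top g_{l+1},\qquad g_l=\Pi_lv_l,\qquad\Pi_l=\operatorname{diag}(\mathbf 1_{h_l>0}).$$
Use tildes for quantities at $\theta$, and no tildes at $\theta_{\rm in}$. Induction over the layers gives
$$|x_l|,|g_l|\le\Xi,\qquad|\tilde h_l-h_l|\le\Xi R,\qquad|\tilde x_l-x_l|\le\Xi R/\sqrt w .$$

Put $t=(R^2/w)^{1/3}$. Let $f_l$ be the fraction of coordinates with $|h_{l,i}|\le t$. At most $\Xi R^2/t^2$ other coordinates can change sign. So $\tilde\Pi_l$ and $\Pi_l$ differ in at most $w(f_l+\Xi t)$ entries.

Conditionally on earlier layers, $h_{l,i}$ is centered Gaussian with variance $|x_{l-1}|^2$. This variance is a product of independent averages with mean $1$ and variance $O(1/w)$. Hence $\mathbb Ef_l\le Ct+C/w\le Ct$.

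Next, $v_l=w^{-1/2}E_lW_N^\top$, where $E_l$ is independent of $W_N$ and $\|E_l\|_{\rm op}\le\Xi$. Its coordinates are conditionally Gaussian, so $Q_l=w\sum_iv_{l,i}^4$ satisfies $\mathbb EQ_l\le C$. By Cauchy–Schwarz,
$$|(\tilde\Pi_l-\Pi_l)v_l|^2\le\sqrt{(f_l+\Xi t)Q_l}.$$
The backward recursion gives
$$|\tilde g_l-g_l|\le\Xi\big(|\tilde g_{l+1}-g_{l+1}|+R/\sqrt w\big)+|(\tilde\Pi_l-\Pi_l)v_l| .$$
The supremum in (8) is therefore at most $\Xi\big(t^3+\sum_{l<N}\sqrt{(f_l+t)Q_l}\big)$. Two applications of Cauchy–Schwarz, together with $f_l\le1$, bound its expectation by $Ct^{1/4}$.

*Proof of (9).* We use Theorem 3.1 of Arora et al. (2019). For fixed depth, one output and two unit inputs, it states that the initial tangent kernel is within $Cu$ of its limit with probability at least $1-p$, provided $w\ge Cu^{-4}\log(C/p)$. Take $u=w^{-1/5}$ and $p=C\exp(-cw^{1/5})$. The kernel is bounded by $\Xi$, so each diagonal entry in (9) has second moment at most $Cw^{-2/5}$.

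An off-diagonal entry has the form $w^{-1}\xi^\top E\xi'$. Here $\xi,\xi'$ are distinct rows of $W_N$, and the $w\times w$ matrix $E$ is independent of them, with $\|E\|_{\rm op}\le\Xi$. Its second moment is $w^{-2}\mathbb E\|E\|_F^2\le C/w$.

**Part 2.** Along a segment in parameter space, every preactivation is continuous and piecewise polynomial. If it vanishes on an interval, so does its derivative. Backpropagation therefore gives the derivative almost everywhere on the segment, and
$$G_{\theta+v}-G_\theta=\int_0^1D_{\theta+tv}\,v\,dt .\tag{10}$$
Write $D=D_{\theta_{\rm in}}$ and $v=\theta-\theta_{\rm in}$. Then $\|G_\theta-Dv\|_{\bar\gamma}\le\epsilon|v|$.

The inclusion $\iota:\mathcal H\to L^2(\bar\gamma)$ satisfies $\iota\iota^*=\mathsf K$. Polar decomposition gives contractions $U,V$ with $D=(DD^*)^{1/2}U$ and $\mathsf K^{1/2}=\iota V$. Take $H=VUv$. Then $\|H\|_{\mathcal H}\le|v|$, and
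$$\|Dv-H\|_{\bar\gamma}\le\|(DD^*)^{1/2}-\mathsf K^{1/2}\|\,|v|\le\|DD^*-\mathsf K\|^{1/2}|v|\le\epsilon|v| .\qquad∎$$

## B Proof of Proposition 4.1

The first statement follows from the invertibility of $\mathsf K_j$.

For the second, write $M=M_j$ and let $\hat Y_k$ be the discrete Fourier coefficients of $Y$. By (3),
$$\operatorname{sd}\big((I_jY)_\#\gamma\big)^2=\sum_{k=1}^{M-1}|\hat Y_k|^2\sum_p\omega_{k+Mp}^2+|\hat Y_0|^2\sum_{p\ne0}\omega_{Mp}^2 .$$
The last term tends to zero. Exchangeability and Parseval's identity give $\mathbb E|\hat Y_k|^2=\operatorname{sd}(\nu_j)^2/(M-1)$ for $k\ne0$.

The sums $\sum_p\omega_{k+Mp}^2$ are at most one. As $k/M\to x\in(0,1)$, Lemma 2.1 shows that they converge to
$$\frac{\sum_p(x+p)^{-4}}{\big(\sum_p(x+p)^{-2}\big)^2}=1-\frac23\sin^2\pi x .$$
The expected variance therefore tends to $\frac23\operatorname{sd}(\nu)^2$. The claim follows from Jensen's inequality and the bound $\mathcal W_2(\mu,\nu)\ge\operatorname{sd}(\nu)-\operatorname{sd}(\mu)$. ∎

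## C Proofs of Section 5

### C.1 Proof of Lemma 5.1

Consider a step from $\theta$ to $\theta'$, both within distance $R$ of $\theta_{\rm in}$. Let $r$ be the residual, and put $\ell=\|r\|_j$, $D=P_jD_\theta$ and $g=D^*r$. Then $\theta'=\theta-\eta g$. We may assume that $\ell>0$.

Regularity gives
$$|g|\ge(\sigma_j-2\epsilon)\ell\ge(1-2\zeta)\sigma_j\ell,\qquad\|D\|^2\le2N .$$
Consequently,
$$\|r-\eta Dg\|_j^2\le\ell^2-2\eta(1-\zeta)|g|^2 .$$
By (10), linearizing the step at $\theta$ makes an error of at most $2\epsilon\eta|g|$. The old array $Y$ is still admissible at $\theta'$, so
$$\ell(\theta')\le\ell-\eta(1-\zeta)\frac{|g|^2}{\ell}+2\epsilon\eta|g|\le\ell-(1-5\zeta)\sigma_j|\theta'-\theta| .$$
Summing gives the path length bound. Inserting $|\theta'-\theta|\ge\eta(1-2\zeta)\sigma_j\ell$ gives the geometric decay.

It remains to check by induction that the iterates stay in the ball. The path so far has length at most $a/((1-5\zeta)\sigma_j)$. The next step has length at most $\eta\sqrt{2N}\,a\le2\zeta a/\sigma_j$, since $\sigma_j^2\le N$. The sum is at most $2a/\sigma_j$, as required. ∎

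### C.2 Proof of Lemma 5.2

Write $M=M_j$. For $0<|k|\le M/2$,
$$\sum_{p\in\mathbb Z}\frac{\beta^2}{4\pi^2(k+Mp)^2}=\frac{\beta^2}{4M^2\sin^2(\pi k/M)} .$$
When $|k|$ exceeds a large constant, this approximates $\Lambda_j(k)$ with arbitrarily small relative error. For the remaining $k$, we have $\Lambda_j(k)\ge\lambda_k\ge c$. Minimizing over $k$ gives the asymptotics of $\sigma_j$.

The bound $\|H'\|\le C\|H\|_{\mathcal H}$ follows from Lemma 2.1. The first inequality in (5) follows by coupling each latent point to its nearest grid point and applying Cauchy–Schwarz.

For the second, we use the discrete Wirtinger inequality (Fan et al., 1955). If $f_0=0$, then
$$4\sin^2(\pi/18)\sum_{i=1}^4|f_i|^2\le\sum_{i=1}^4|f_i-f_{i-1}|^2 .$$
Indeed, the tridiagonal matrix of the right side has the positive eigenvector $(\sin(i\pi/9))_{i=1}^4$. Its eigenvalue $4\sin^2(\pi/18)$ is therefore the smallest.

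Partition $\Gamma_{j+1}$ into blocks of nine points centered at the points $z\in\Gamma_j$, and couple each point to its center. Apply the inequality to $f_i=H(z\pm i/M_{j+1})-H(z)$. Each squared increment is at most $M_{j+1}^{-1}$ times the integral of $|H'|^2$ over the corresponding interval. These intervals have disjoint interiors. Summing and dividing by $M_{j+1}$ proves (5).

Finally, splitting the Fourier series at a large fixed frequency gives
$$\|H'\|\le(1+\zeta/2)\beta\|H\|_{\mathcal H}+C\|H\| .$$
By (5), $\|H\|\le\|H\|_j+\|H'\|/M_j$. For large $j$, absorbing the last term gives (6). ∎

### C.3 Proof of Theorem 5.3

Take $\epsilon=c/M_J$, with $c$ so small that $\epsilon\le\zeta\sigma_j$ for all $j\le J$. This is possible by (2). Take $R=2C_0BM_J$, with $C_0$ specified below. By Lemma 2.3, the initialization is $(R,\epsilon)$-regular with probability at least $1-\delta$. The rest of the proof is deterministic.

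Define
$$a_j=\ell_j(\theta_{j-1}),\qquad R_j=\sum_{i=0}^j\frac{a_i}{(1-5\zeta)\sigma_i},\qquad R_{-1}=0 .$$
As long as $2R_j\le R$, Lemma 5.1 applies to stage $j$. Together with the lower bound on $T_j$, it gives
$$|\theta_j-\theta_{\rm in}|\le R_j,\qquad\ell_j(\theta_j)\le\zeta a_j\le\zeta\sigma_jR_j .\tag{11}$$
Lemma 2.3 provides $H_j$ with $\|H_j\|_{\mathcal H}\le R_j$ and $\|G_{\theta_j}-H_j\|_{\bar\gamma}\le2\epsilon R_j$. In particular, $\|H_j\|_j\le B+\sigma_jR_j$.

Since $\sigma_j\to0$, Lemma 5.2 allows us to enlarge $j_0$, depending only on $N$, so that for $j\ge j_0$,
$$\|H_j'\|\le(1+2\zeta)\beta R_j+CB,\qquad\frac{\beta}{2M_{j+1}}\le(1+\zeta)\sigma_{j+1},\qquad\sigma_j\le10\sigma_{j+1}.\tag{12}$$

**The first stages.** By (10), $a_j\le B+\sqrt{2N}R_{j-1}$. Hence $R_j\le CB$ for $j\le j_0$.

**Refining the grid.** Let $j_0\le j<J$. The triangle inequality, (5) and (11) give
$$a_{j+1}\le\frac{\|H_j'\|}{2M_{j+1}\sin(\pi/18)}+4\epsilon R_j+\zeta\sigma_jR_j+\Delta_j+\Delta_{j+1}.$$
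Divide by $(1-5\zeta)\sigma_{j+1}$ and use (12). This yields
$$R_{j+1}\le\kappa R_j+C(B+M_j\Delta_j+M_{j+1}\Delta_{j+1}),$$
where
$$\kappa=1+\frac1{1-5\zeta}\left(\frac{(1+\zeta)(1+2\zeta)}{\sin(\pi/18)}+14\zeta\right)<6.8 .$$
The last inequality uses $1/\sin(\pi/18)<5.76$. The growth factor of $R_j$ is thus smaller than the factor $9$ by which the grid grows. Iterating,
$$R_j\le C\Big(6.8^jB+\sum_{i=0}^j6.8^{j-i}M_i\Delta_i\Big).\tag{13}$$

**Closing the induction.** Since $\Delta_i\le2B$, (13) implies $R_j\le C_0BM_j$ for a constant $C_0\ge1$ depending only on $N$. The bound on $R_j$ uses only the stages before $j$. So $2R_j\le R$ holds at the start of every stage.

**The population error.** By (5), (11) and $\epsilon\le\zeta\sigma_j\le C/M_j$,
$$\mathcal W_2(\mu_j,\nu)\le\frac{\|H_j'\|}{M_j}+4\epsilon R_j+\ell_j(\theta_j)+\Delta_j\le\frac{CR_j}{M_j}+\Delta_j .$$
Now (7) follows from (13), because $6.8/9<9^{-0.127}$. ∎

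### C.4 Proof of Corollary 5.4

The averages $s^{-1}\sum_{i\le s}|y_i|^2$ form a reverse martingale with mean at most one. By Doob's inequality, all of them are at most $1/\delta$ with probability at least $1-\delta$. Apply Theorem 5.3 with $B=\delta^{-1/2}$.

Under our moment assumption, Theorem 1 of Fournier and Guillin (2015) gives $\mathbb E\,\mathcal W_2^2(\hat\nu_s,\nu)\le C_nr_n(s)^2$ for the empirical measure $\hat\nu_s$ of $s$ samples. In the two cases, the sum in (7) at $j=J$ therefore has expectation at most
$$C_n\sum_{i=0}^J9^{-\alpha(J-i)}9^{-i/n}\qquad\text{or}\qquad C_n\sum_{i=0}^J3^{-2\alpha(J-i)}r_n(3^i).$$
The first is $O(r_n(S))$ because $\alpha>1/n$. The second is $O(r_n(S))$ because $2\alpha>1/4$ and $r_n(3^i)\le3^{(J-i)/4}r_n(3^J)$. In both cases $M_J^{-\alpha}\le Cr_n(S)$. Markov's inequality proves the error bound, and summing the stage lengths gives the step counts. ∎

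### C.5 Proof of Lemma 5.6

Put $s=A^j$, and represent frequencies modulo $s$ by $k\in(-s/2,s/2]^m$. By Lemma 2.1, $\lambda_k\ge cs^{-m-1}$, and $\lambda_{k+sp}\le C(s|p|)^{-m-1}$ for $p\ne0$. Hence
$$\sum_p\omega_{k+sp}=1,\qquad\omega_k\ge c,\qquad0<\omega_{k+sp}\le C(1+|p|)^{-m-1}.$$
The first claim follows from (3) and Parseval's identity.

For the second,
$$\mathbb E\langle f(Z_j),I_jf(Z)\rangle=\sum_k|\hat f_k|^2\sum_p\omega_{k+sp}\prod_{b=1}^m\operatorname{sinc}^2\big(\pi(k_b/s+p_b)\big),$$
where $\operatorname{sinc}x=(\sin x)/x$. All terms are nonnegative, and the term $p=0$ of the inner sum is at least $c(2/\pi)^{2m}$.

For the third, fix a displacement $u$ with $|u|\le\sqrt mA^{-j'}$. Frequencies that differ modulo $s$ remain orthogonal on $\Gamma_{j'}$. For each $k$,
$$\sup_z|I_je_k(z+u)-I_je_k(z)|\le\sum_p\omega_{k+sp}|e_{k+sp}(u)-1|\le CA^{-(j'-j)/2}\sum_p(1+|p|)^{-m-1/2}.$$
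Here we used $|e^{ix}-1|\le2|x|^{1/2}$. The last series converges. Summing squares over $k$ and averaging over $u$ proves the claim. ∎

### C.6 Proof of Theorem 5.7

Let $r_j=G_{\theta_{j-1}}-Y_j$ on $\Gamma_j$, and put
$$a_j=\|r_j\|_j,\qquad\tau=\rho\min(c_0/4,A^{-J/2}).$$
We work on the event that the initialization is $(R,\epsilon)$-regular, with $R=CBM_J$ and $\epsilon=cM_J^{-C}$. These constants may depend on $A$ and $\rho$. Lemma 2.3 gives the required probability. We verify at the end that Lemma 5.1 applies in every stage.

**Step 1: each stage adds an interpolant.** We claim that
$$G_{\theta_j}=G_{\theta_{j-1}}-\rho I_jr_j+E_j,\qquad\|E_j\|_{\bar\gamma}\le\tau a_j .\tag{14}$$
Let $u_t$ be the residual relative to the fixed array after $t$ steps, so that $u_0=\rho r_j$. Lemma 5.1, applied to a set with one element, gives
$$\|u_t\|_j\le(1-\eta\sigma_j^2/2)^ta_j,\qquad\eta\sum_t\|u_t\|_j\le2a_j/\sigma_j^2 .$$

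Since $\|\mathsf K\|\le N(J+2)$, any two parameters in the ball satisfy $\|D_{\theta'}D_\theta^*-\mathsf K\|\le C\sqrt{J+2}\,\epsilon$. Summing (10) over the steps, we obtain
$$G_{\theta_j}-G_{\theta_{j-1}}=-\eta\mathsf KP_j^*\sum_{t<T_j}u_t+E,\qquad\|E\|_{\bar\gamma}\le C\sqrt{J+2}\,\epsilon a_j/\sigma_j^2 .$$
The first term on the right is its own interpolant. On $\Gamma_j$, the left side equals $-\rho r_j+u_{T_j}$. Therefore
$$E_j=E+I_j(u_{T_j}-P_jE).$$
By (3), $\sup_z|I_jf(z)|\le\sqrt{M_j}\|f\|_j$. Our choices of $\epsilon$ and $T_j$, together with (2), now give (14).

**Step 2: the population error contracts.** Put
$$b_j=\sum_{i<j}A^{-(j-i)/2}a_i,\qquad\text{so that}\quad b_{j+1}=A^{-1/2}(b_j+a_j).$$
Since $G_{\theta_{-1}}=0$, (14) and Lemma 5.6 give
$$\operatorname{osc}_j(G_{\theta_{j-1}})\le\sum_{i<j}\big(C\rho A^{-(j-i)/2}+2\tau\big)a_i\le C_1\rho b_j ,\tag{15}$$
where $C_1$ depends only on $m$ and $N$.

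Couple $G_{\theta_j}(Z)$ with $Y_j(Z_j)$. Their difference is
$$\big[G_{\theta_{j-1}}(Z)-G_{\theta_{j-1}}(Z_j)\big]+\big[r_j(Z_j)-\rho I_jr_j(Z)\big]+E_j(Z).$$
By Lemma 5.6, the second bracket has mean square at most
$$(1-2c_0\rho+\rho^2)a_j^2\le(1-c_0\rho)a_j^2 .$$
Using (14), (15) and $\tau\le c_0\rho/4$, we conclude that
$$\mathcal W_2(\mu_j,\nu)\le(1-c_0\rho/4)a_j+C_1\rho b_j+\Delta_j .\tag{16}$$
The triangle inequality and (15) also give
$$a_{j+1}\le\mathcal W_2(\mu_j,\nu)+C_1\rho b_{j+1}+\Delta_{j+1}.\tag{17}$$

**Step 3: solving the recursion.** Choose $A_0\ge16$ with $4C_1A_0^{-1/2}\le c_0/8$. Set $V_j=a_j+3C_1\rho b_j$. By (16) and (17),
$$\begin{aligned}
V_{j+1}&\le(1-c_0\rho/4)a_j+C_1\rho b_j+4C_1\rho A^{-1/2}(a_j+b_j)+\Delta_j+\Delta_{j+1}\\
&\le qa_j+2C_1\rho b_j+\Delta_j+\Delta_{j+1}\\
&\le qV_j+\Delta_j+\Delta_{j+1}.
\end{aligned}$$
We have $V_0\le B$, and (16) gives $\mathcal W_2(\mu_j,\nu)\le V_j+\Delta_j$. Iterating and using $1+1/q\le3$ proves the stated bound.

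Finally, the recursion gives $a_j\le B+4B/(1-q)$, using only the stages before $j$. Stage $i$ moves the parameters by at most $2\rho a_i/\sigma_i$, and $\sigma_i^{-1}\le CM_i$ by (2). Hence
$$|\theta_{j-1}-\theta_{\rm in}|+2\rho a_j/\sigma_j\le CBM_J=R,$$
once the constant in $R$ is chosen large enough. Lemma 5.1 therefore applies to stage $j$, which closes the induction. ∎
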